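# The power of the logarithm for optimal regression designs in tensor product spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study minimal norm interpolation of a function $g=K\rho$ at $N$ points chosen to suit $g$. Here $K$ is the reproducing kernel of the $d$-fold tensor product of Sobolev spaces $W_2^{(m)}[0,1]$, with $m\ge1$ an integer. This is the regression design problem of Sacks and Ylvisaker. It is also the problem of quadrature for the weight $\rho$ with arbitrary real coefficients.

For $d\ge3$ we prove that the least squared error, in the worst case over $\|\rho\|_{L_2}\le1$, has order $((\log N)^{d-2}/N)^{2m}$ up to a power of $\log\log N$. A design which must serve all these functions at once cannot do better than order $((\log N)^{d-1}/N)^{2m}$.

For $d=2$ we prove that the least squared error has exact order $N^{-2m}\log N$ for every nonzero integrable $\rho$. The designs are obtained by existence arguments.

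## 1. Introduction.

A function $g$ on $T=[0,1]^d$ is given, and a set $T_N$ of $N$ points is to be placed so that the interpolant of $g$ on $T_N$ is as close to $g$ as possible. We ask how fast the error can decrease with $N$.

Let $m\ge1$ be an integer, and let $H_m$ be the $d$-fold tensor product of $W_2^{(m)}[0,1]$. Throughout, $H_K$ is a reproducing kernel Hilbert space which, up to equivalence of norms, is a closed subspace of $H_m$ containing the smooth functions supported in the open cube. This includes the periodic spaces and the space of the Brownian sheet. Write $P_Ng$ for the minimal norm interpolant of $g$ on $T_N$, and put
$$(K\rho)(t)=\int_TK(t,u)\rho(u)\,du,\qquad \mathcal C=\{K\rho:\|\rho\|_{L_2}\le1\}.$$

The error $\|g-P_Ng\|_K^2$, with $g=K\rho$, has two statistical meanings. Let $X$ be a centered random field with covariance $K$. In the model $Y=\theta g+X$, the error is the loss of precision in estimating $\theta$ when $Y$ is observed only on $T_N$. It is also the mean square error of the best linear estimate of $\int X\rho$ from the values of $X$ on $T_N$. For example, $X$ may be a pollutant concentration and $\rho$ a population density.

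We shall use the function-analytic meaning. For a finite signed measure $\mu$ let
$$e_N(\mu)=\inf_\nu\ \sup_{\|f\|_K\le1}\Big|\int f\,d(\mu-\nu)\Big|,$$
where $\nu$ runs over the signed measures with at most $N$ atoms. Identifying a density with its measure, we have
$$\inf_{T_N}\|g-P_Ng\|_K=e_N(\rho),\qquad e_{N+N'}(\mu+\mu')\le e_N(\mu)+e_{N'}(\mu').\tag{1.1}$$

On the interval the problem was solved, under regularity conditions, by Sacks and Ylvisaker [10] and Wahba [14]. Micchelli and Wahba [8] pointed out that the best rates in several dimensions were unknown, and proposed $\mathcal C$ as the natural class. They then considered one design for the whole class, and bounded $\inf_{T_N}\sup_{\mathcal C}\|g-P_Ng\|_K^2$ below by the eigenvalue
$$\lambda_{N+1}\asymp\big((\log N)^{d-1}/N\big)^{2m}.$$
Dolbeault, Krieg and Ullrich [3] showed that this order is attained. Käßemodel, Neumayer and Ullrich [7] attained it with explicit designs.

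In regression, however, $g$ is known when the design is chosen. The supremum and infimum are then interchanged, and the eigenvalue bound no longer applies. For $\rho=1$ the squared error has order $N^{-2m}(\log N)^{d-1}$, see [4, Chapter 8].

For general $\rho$ the closest result known to us is due to M. Ullrich [13, Section 6.3]. It concerns $m=1$, where $e_N(\rho)$ is the least $L_2$ discrepancy of $N$ weighted points. He shows that for the worst square integrable density the power of $\log N$ in $Ne_N(\rho)$ lies between $d-2$ and $d-1$. We determine this power, for every $m$.

**Theorem 1.** *Let $d\ge3$. There is a constant $C$, depending only on $d$, $m$ and $K$, such that for $N\ge16$*
$$\frac1C\Big(\frac{(\log N)^{d-2}}N\Big)^{2m}\le\ \sup_{g\in\mathcal C}\ \inf_{T_N}\|g-P_Ng\|_K^2\ \le C\Big(\frac{(\log N)^{d-2}}N\Big)^{2m}(\log\log N)^C.$$

Apart from the iterated logarithm, $N$ points adapted to $g$ are therefore worth $N\log N$ points fixed in advance. Comparison with $\rho=1$ shows that the constant weight has the worst power of the logarithm when $d=3$ and $m=1$, and in no other case with $d\ge3$.

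On the square the answer takes a different form, and no iterated logarithm occurs.

**Theorem 2.** *Let $d=2$, $\rho\in L_1(T)$ and $g=K\rho$. For $N\ge2$,*
$$\inf_{T_N}\|g-P_Ng\|_K^2\le C\|\rho\|_{L_1}^2\,N^{-2m}\log N,$$
*where $C$ depends only on $m$ and $K$. If $\rho\ne0$, the left side is at least $C_\rho^{-1}N^{-2m}\log N$ for all large $N$.*

The lower bounds are proved in Section 2 by known methods. Section 3 treats the square. Sections 4–6 contain the main work, the upper bound in Theorem 1. We cut $\rho$ into local pieces and integrate each piece with a low discrepancy rule. Together these rules use too many points. We then show that one point can serve in many of the rules, using different binary digits of its coordinates for each.

A dyadic interval of *level* $j$ has the form $[i2^{-j},(i+1)2^{-j})$. A dyadic box has *shape* $v=(v_1,\dots,v_d)$ if its sides have these levels, and it belongs to *layer* $|v|=\sum v_i$. We always write $M=2^n$. The constant $C$ may change from line to line. For the upper bounds we may and do assume $H_K=H_m$.

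## 2. Lower bounds for adapted designs.

For a function $\psi$ on the line which vanishes outside $[0,1]$, let $\psi_R$ be the product $\psi(t_1)\cdots\psi(t_d)$ transplanted affinely to the dyadic box $R$. If $\psi$ is Lipschitz with mean zero, then
$$\Big\|\sum a_R\psi_R\Big\|_{L_2}^2\le C\sum|R|a_R^2.\tag{2.1}$$
In one variable this follows from Schur's test, since $|\int\psi_I\psi_J|\le C|I|^2/|J|$ for $I\subset J$. Tensor products give the general case. Applying (2.1) to $\psi^{(m)}$, we obtain for any $\psi\in C^{m+1}(\mathbb R)$ supported in $[0,1]$
$$\Big\|\sum a_R\psi_R\Big\|_K^2\le C\sum|R|^{1-2m}a_R^2.\tag{2.2}$$

*Proof of the lower bound in Theorem 1:* For $m=1$ the bound is in [13]. We use a counting argument of the kind found in [6].

Let $\psi\in C^{m+1}(\mathbb R)$ be a nonzero spline supported in $[0,1]$, with mean zero. Let $S\asymp Mn^{d-1}$ be the number of boxes in layer $n$, and let $\Psi(t)\in\mathbb R^S$ be the vector of the corresponding values $\psi_R(t)$. The matrix $\Gamma=\int\Psi\Psi'$ has trace at least $S/(CM)$. By (2.1) its norm is at most $C/M$.

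The knots cut $T$ into at most $CM^d$ cells. On each cell $\Psi$ is a polynomial of bounded degree, so its values lie in a subspace of bounded dimension. Hence there is a family of at most $e^{CNn}$ subspaces $V$, each of dimension at most $CN$, such that for every design one of them contains all $\Psi(t)$, $t\in T_N$.

Let $\epsilon$ be a vector of independent random signs, and put $\rho=\epsilon'\Psi$. Then $\|\rho\|_{L_2}^2\le CS/M$. Let $Z=\max_V|P_V\epsilon|$, where $P_V$ is the orthogonal projection. Taking a $\frac12$-net in the unit sphere of each $V$ shows that $EZ\le C\sqrt{Nn}$.

For a design with subspace $V$, the function $f=(\epsilon-P_V\epsilon)'\Psi$ vanishes on the design. By (2.2), $\|f\|_K\le CM^{m-1/2}\sqrt S$. Estimating $\int f\rho$ from below gives
$$CM^{m-1/2}\sqrt S\ e_N(\rho)\ge\epsilon'\Gamma\epsilon-C\sqrt S\,Z/M.$$
Take the least $n$ for which $S/(Nn)$ exceeds a large constant, so that $M\asymp N/(\log N)^{d-2}$. On taking expectations we find an $\epsilon$ with $e_N(\rho)\ge C^{-1}M^{-m}\sqrt{S/M}$. Normalizing $\rho$ proves the bound. ∎

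*Proof of the lower bound in Theorem 2:* We follow the method of Roth [9]. Let $\psi$ be smooth, supported in $(0,1)$, with integral one. The step function equal to $|R|^{-1}\int\rho\psi_R$ on each box $R$ of shape $v$ tends to $\rho$ in $L_1$ as $\min v_i\to\infty$.

Choose $\eta\in(0,1)$ so that sets of area at most $\eta$ carry at most a quarter of $\int|\rho|$, and let $N/\eta\le M<2N/\eta$. If $N$ is large, then for each shape with $|v|=n$ and $\min v_i\ge n/3$, the boxes containing no design point satisfy
$$\sum_R\Big|\int\rho\psi_R\Big|\ge\tfrac12\|\rho\|_{L_1}.$$
Add these $\psi_R$, with suitable signs, over all such shapes. The sum $f$ vanishes on the design and satisfies $\int f\rho\ge n\|\rho\|_{L_1}/C$. By (2.2), $\|f\|_K\le CM^m\sqrt n$. ∎

## 3. Good designs on the square.

In this section $d=2$, and dyadic intervals ending at $1$ are closed. Let
$$B_M=\{f\in H_m:\ \|f\|_\infty\le1,\ \|f\|_K\le M^m/\sqrt n\}.$$
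For numbers indexed by dyadic boxes, $\|\cdot\|_{r,h}$ denotes the $\ell_r$ norm over the $(h+1)2^h$ boxes of layer $h$. A prime on an exponent denotes its conjugate. Put $q=4m+2$, $p=q'$ and $\beta(k)=(1+|k|)^22^{-k_+/q}$.

**Lemma 1.** *If $f\in B_M$, then $1+f=\sum_Qc_Q1_Q$ pointwise, where $0\le c_Q\le c_Q^{(p)}+c_Q^{(2)}$ and*
$$\|c^{(r)}\|_{r,h}\le Cn^{-1/r'}M^{1/r}\beta(h-n),\qquad r=p,2,\quad h\ge0.\tag{3.1}$$

*Proof:* Let $\hat I$ be the parent of $I$. Put $\partial_Iu=\inf_Iu-\inf_{\hat I}u$, and $\partial_{[0,1]}u=\inf u$. Every continuous $u\ge0$ equals $\sum_I(\partial_Iu)1_I$. Apply this to $F=1+f$, first in $y$ and then in $x$. We get coefficients $c_{I\times J}=\partial_I\partial_JF\ge0$ with
$$\sum_Qc_Q|Q|\le2.\tag{3.2}$$

For $Q=I\times J$ let $\omega_Q(F)$ be the supremum of
$$|F(x,y)-F(\bar x,y)-F(x,\bar y)+F(\bar x,\bar y)|,\qquad x,\bar x\in\hat I,\quad y,\bar y\in\hat J.$$
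If $I=[0,1]$, take $\hat I=I$ and omit the terms containing $\bar x$; treat $J$ likewise. Then $\omega_Q$ is a seminorm. Also $c_Q\le\omega_Q(F)$, because $|\partial_Ju-\partial_J\bar u|$ is at most the oscillation of $u-\bar u$ on $\hat J$ (at most $\sup|u-\bar u|$ if $J=[0,1]$).

Let $\Delta_j$ be the difference of the $L_2$ projections onto piecewise polynomials of degree $m$ at levels $j$ and $j-1$, the latter being zero for $j=0$. Write $\Delta_v=\Delta_{v_1}\otimes\Delta_{v_2}$, and put $a_R=\sup_R|\Delta_vF|$ for $R$ of shape $v$. The Jackson inequality $\sum4^{mj}\|\Delta_ju\|_{L_2}^2\le C\|u\|_{W_2^{(m)}}^2$ (see [2, Chapter 12]) gives
$$\|a\|_{2,l}\le Cn^{-1/2}2^{l/2}2^{m(n-l)}.\tag{3.3}$$
In particular $F=\sum_lF_l$ uniformly, where $F_l=\sum_{|v|=l}\Delta_vF$.

Let $Q$ have shape $k$, and put $\tau=(k_1-v_1)_++(k_2-v_2)_+$. By Markov's inequality for polynomials, $\omega_Q(\Delta_vF)$ is at most $C2^{-\tau}$ times the largest $a_R$ with $R$ of shape $v$ meeting $\hat I\times\hat J$. Each $R$ occurs for at most $C2^\tau$ boxes $Q$. The $\ell_r$ norm over shape $k$ is therefore at most $C2^{-\tau/r'}$ times the $\ell_r$ norm of $a$ over shape $v$. Young's inequality in the index $k_1-v_1$ yields
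$$\|\omega(F_l)\|_{r,h}\le C(1+|h-l|)\,2^{-(h-l)_+/r'}\|a\|_{r,l}.\tag{3.4}$$

Set $c^{(p)}=\sum_{l\le n}\omega(F_l)$ and $c^{(2)}=\sum_{l>n}\omega(F_l)$. For $r=2$, (3.1) follows from (3.3) and (3.4). For $r=p$, (3.4) gives (3.1) with the additional factor
$$X=\max_{l\le n}\ n^{1/q}M^{-1/p}2^{(n-l)/4}\|a\|_{p,l}.$$
It remains to bound $X$.

By Hölder's inequality and the estimates just obtained,
$$2^{-h}\|c\|_{1,h}\le C(X+1)2^{-(h-n)/2},\qquad h\ge n.$$
For $Q$ of shape $k$, the function $\Delta_v1_Q$ vanishes unless $v\le k$, and its $L_1$ norm is at most $C|Q|$. Using (3.2) for the layers below $n$, we get for $l\le n$
$$2^{-l}\|a\|_{1,l}\le C\sum_{h\ge l}(1+h-l)2^{-h}\|c\|_{1,h}\le C(1+n-l)(X+1).$$
(This estimate is a relative of the planar small ball inequality [12].) Now use $\|a\|_{p,l}\le\|a\|_{1,l}^{1-2/q}\|a\|_{2,l}^{2/q}$, together with (3.3) and $1/p-2m/q=1/2$:
$$\|a\|_{p,l}\le C(X+1)^{1-2/q}(1+n-l)\,n^{-1/q}M^{1/p}2^{-(n-l)/2}.$$
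Thus $X\le C(X+1)^{1-2/q}$, and so $X\le C$. ∎

**Lemma 2.** *For any points $t_1,\dots,t_N$ and independent random signs $\epsilon_i$,*
$$E\sup_{f\in B_M}\Big|\frac1N\sum\epsilon_if(t_i)\Big|\le C\sqrt{M/N}.$$

*Proof:* Put $\nu=N^{-1/2}\sum\epsilon_i\delta_{t_i}$, $\pi=N^{-1}\sum\delta_{t_i}$ and $Z_Q=(\nu(Q)-\sqrt M\pi(Q))_+$. When $\pi(Q)>0$, Hoeffding's inequality gives
$$\Pr(Z_Q>z)\le\exp\Big(-\sqrt Mz-\frac{z^2}{2\pi(Q)}\Big).$$
Hence $EZ_Q^{r'}\le CM^{-r'/2}\min(1,M\pi(Q))$ for $r'=2,q$. Summing over a layer, we find
$$E\|Z\|_{r',h}\le CM^{-1/2}\big((h+1)\min(2^h,M)\big)^{1/r'}.$$
Since the coefficients of Lemma 1 are nonnegative,
$$\int(1+f)\,d\nu\le2\sqrt M+\sum_Qc_QZ_Q.$$
By Hölder's inequality and (3.1), the expected supremum of the last sum is at most
$$C\sqrt M\sum_{r=p,2}\ \sum_h\beta(h-n)\Big(\frac{h+1}n\Big)^{1/r'}2^{-(n-h)_+/r'}\le C\sqrt M.$$
Finally, $E|\nu(T)|\le1$ and $B_M=-B_M$. ∎

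*Proof of the upper bound in Theorem 2:* Let $\sigma(N)$ be the supremum of $e_N(\mu)$ over measures of total variation one. Draw $N$ independent points from $|\mu|$, and give them weights $\pm1/N$ according to the sign of $\mu$. Call the result $\mu_N$.

Let $N$ be large, and take $M\asymp N$ with $M/N$ small enough. By symmetrization and Lemma 2, some outcome satisfies
$$\Big|\int f\,d(\mu-\mu_N)\Big|\le2^{-m-1}\|f\|_\infty+M^{-m}\sqrt n\,\|f\|_K,\qquad f\in H_m.$$
By the Hahn–Banach theorem, $\mu-\mu_N$ is the sum of a measure of total variation at most $2^{-m-1}$ and a functional of norm at most $M^{-m}\sqrt n$. Then (1.1) gives
$$\sigma(2N)\le2^{-m-1}\sigma(N)+CN^{-m}\sqrt{\log N}.$$
Since $\sigma$ is bounded and nonincreasing, iteration proves the bound. ∎

## 4. Local rules.

From now on $d\ge3$ and $n$ is large. Put
$$\Lambda=\lceil\log_2n\rceil,\qquad s=1-1/\Lambda\ge3/4.$$
We write $A\lesssim B$ for $A\le C\Lambda^CB$. For a finite signed measure $\xi$ on $[0,1)^d$ define
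$$[\xi]_v^2=2^{-(2s-1)|v|}\sum_{Q\text{ of shape }v}\xi(Q)^2,\qquad\|\xi\|_*^2=\sum_v[\xi]_v^2.$$
This is a tensor product Hilbert norm.

Let $A_j$ denote averaging over the intervals of level $j$. Put $D_j=A_{j+1}-A_j$, $D_{-1}=A_0$ and $D_u=\otimes D_{u_i}$. Since $[\xi]_v^2=2^{-2s|v|}\|(\otimes A_{v_i})\xi\|_{L_2}^2$, we have, uniformly in $s$,
$$\|\xi\|_*^2\asymp\sum_u2^{-2s|u|}\|D_u\xi\|_{L_2}^2.\tag{4.1}$$

Call $\xi$ *balanced* in a variable if integrating out that variable gives the zero measure. Suppose $\xi$ is carried by a dyadic box $R$ and balanced in every variable. Then only the boxes $Q\subset R$ contribute to its norm, so
$$\|\xi\|_*^2=|R|^{2s-1}\|\tilde\xi\|_*^2,\tag{4.2}$$
where $\tilde\xi$ is the image of $\xi$ in the unit cube. Such measures on disjoint boxes are orthogonal.

We need two operators on measures in one variable.

- $G_c$ moves the mass of each interval of level $c$ to the point at relative position $\theta$ in that interval. We call $\theta\in[0,1)$ the *offset*. By $G_\infty$ we mean the identity.
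- $U_c$ contracts each interval of level $c$ affinely onto its left half and onto its right half, and takes half the difference of the two images.

Note that $D_c\phi=U_c\tilde\phi_c$, where $\tilde\phi_c$ is constant on intervals of level $c$ and $|\tilde\phi_c|=|D_c\phi|$.

We have $[G_c\xi]_j=[\xi]_j$ for $j\le c$, and $[G_c\xi]_j$ decreases geometrically after that. Also $[U_c\xi]_j$ vanishes for $j\le c$ and is at most $[\xi]_{j-1}$ for $j>c$. Thus both operators are uniformly bounded in $\|\cdot\|_*$. Moreover, for $c\le c'\le\infty$ and any offsets,
$$\|(G_{c'}-G_c)\xi\|_*^2\le C\sum_{c\le j\le c'}[\xi]_j^2,\qquad\|G_{c+1}U_c\xi\|_*^2\le C[\xi]_c^2.\tag{4.3}$$
In several variables these inequalities may be applied one variable at a time.

The operators $G_{c'}-G_c$, $U_c$ and $G_{c+1}U_c$ leave zero mass on every interval of level $c$. We say that these three operators *cancel at level $c$*.

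A *rule* is a random finite list of weighted points, regarded also as a measure. It has *intensity at most $\kappa$* if the expected number of its points in any Borel set $B$ is at most $\kappa|B|$. Suppose a tensor product of the operators above is applied to a rule. Suppose also that the offsets are uniform, independent between variables, and independent of the rule. Then the length and the intensity bound grow by at most a constant factor, and each weight is multiplied by $\pm2^{-i}$ with $0\le i\le d$.

**Lemma 3.** *Let $\psi$ be a dyadic step function on $[0,1)^d$ which depends on one variable $x$ only, has mean zero, and satisfies $|\psi|\le Cn^{4d}$. For every $\kappa>0$ there is a rule $\nu$, balanced in $x$, with $E\nu=\psi$ and*
$$E[\psi-\nu]_v^2\le C\big(\|\psi\|_{L_2}^2+n^{-2d}\big)\,\kappa^{-2}\,2^{2|v|/\Lambda}\min(1,\kappa2^{-|v|}).\tag{4.4}$$
*It has intensity at most $C\Lambda\kappa$, at most $C\Lambda(1+\kappa)$ points, and weights $\pm2^j/\kappa$ with integers $|j|\le C\Lambda$.*

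*Proof:* We make a Calderón–Zygmund decomposition at the heights $\tau_j=2^{j-d\Lambda}$. For $j\ge1$ select the maximal dyadic intervals on which the average of $|\psi|$ exceeds $\tau_j$. For $j=0$ select $[0,1)$. Let $\Omega_j$ be the union of the selected intervals, and obtain $\psi_j$ from $\psi$ by averaging over each of them.

Then $\psi_0=0$, $|\psi_j|\le2\tau_j$, and $\psi_j=\psi$ for $j\ge C\Lambda$. By the dyadic maximal inequality,
$$\sum_j\tau_j^2|\Omega_j|\le C\big(\|\psi\|_{L_2}^2+n^{-2d}\big).\tag{4.5}$$
Write $\psi_{j+1}-\psi_j=16\tau_j\alpha_j$. The function $\alpha_j$ is bounded by $1/2$, vanishes off $\Omega_j$, and has mean zero on each interval selected at stage $j$.

We approximate $\alpha=\alpha_j$ by a quantile transformation, as in [5]. Sobol' [11] constructed a sequence $(p_i)_{i\ge0}$ in $[0,1)^{d-1}$ with the following property, for a fixed integer $t$. For every dyadic box $Q$, each of the successive blocks of $2^t/|Q|$ terms has exactly $2^t$ terms in $Q$. Hence any $L$ consecutive terms include $L|Q|+O(1)$ terms in $Q$. Add one uniform random vector to all terms, digit by digit modulo two. The property is preserved, and each $p_i$ becomes uniform.

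Let $\Phi(x)=x+\int_0^x\alpha$. Let $x_i=(i+\vartheta)/\kappa$, with $\vartheta$ uniform on $[0,1)$ and independent of the shift. Put
$$\nu_\alpha=\kappa^{-1}\sum_{x_i<1}\big(\delta_{\Phi^{-1}(x_i)}-\delta_{x_i}\big)\otimes\delta_{p_i}.$$
This rule has mean $\alpha$ and intensity at most $3\kappa$.

Consider its error on a dyadic box $I\times Q$. If $I\not\subset\Omega_j$, then $\Phi(I)=I$ and the error is zero. Otherwise, each of the two point counts differs from its mean by $O(1)$, and that mean is at most $2\kappa|I||Q|$. The mean square error is therefore at most $C\kappa^{-2}\min(1,\kappa|I||Q|)$. At most $|\Omega_j|2^{|v|}$ boxes of shape $v$ are of this second kind.

Take $\nu=\sum_j16\tau_j\nu_{\alpha_j}$ with independent terms, and use (4.5). ∎

Now let $W$ be a power of two with $\Lambda\le W\le Cn$, and let $x,y,z$ be three distinct variables. A *piece of width $W$* is a measure $\Pi\phi$ of the following form.

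1. The function $\phi$ vanishes off a dyadic box $R$ of shape $c$, where $1\le M|R|\le2^W$, and $|\phi|\le n^{4d}$.
2. On $R$, $\phi$ does not depend on $y$ or $z$. In every other variable $t_i$ it has mean zero and is constant on intervals of level $c_i+W$.
3. $\Pi=\otimes\Pi_i$, where $\Pi_y$ and $\Pi_z$ cancel at levels $c_y$ and $c_z$. Every other $\Pi_i$ is an operator $G_j$ with $j\ge c_i$, or a difference of two such operators.

**Lemma 4.** *For each such $\phi$ there is a rule $\nu$ in $R$, balanced in every variable except possibly $y$ and $z$, with $E\nu=\phi$ and*
$$E\|\Pi(\phi-\nu)\|_*^2\lesssim M^{-2s}\big(\|\phi\|_{L_2}^2+n^{-d}|R|\big)\tag{4.6}$$
*for every such $\Pi$. It has intensity $\lesssim MW^{d-2}$, at most $2^{CW}$ points, and weights $\pm2^j/M$ with integers $|j|\le C\Lambda$.*

*Proof:* The measure $\Pi(\phi-\nu)$ will be balanced in every variable, and $\Pi$ is bounded. By (4.2) we may therefore rescale $R$ to the unit cube, replace $M$ by $L=M|R|$, and estimate $E\|\phi-\nu\|_*^2$.

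In each of the $d-3$ variables other than $x,y,z$ we use the following identity, with a new uniform offset. Let $b$ run over powers of two and $a$ over integers in $[0,W)$, and put $\phi_{a,b}=(A_{a+b}-A_a)\phi$. Telescoping the sums $\sum_{b\mid a}G_{a+b}\phi_{a,b}$ in $b$ gives
$$\phi=(G_\infty-G_W)\phi+\sum_{b<W}\ \sum_{2b\mid a}(G_{a+2b}-G_{a+b})\phi_{a,b}+\sum_aG_{a+1}U_a\tilde\phi_a.\tag{4.7}$$
The idea of grouping pairs of levels by their distance, with one net for each group, is taken from [7].

Regard (4.7) as $O(\Lambda)$ families of terms: the first term, with parameter $b=W$; one family for each $b<W$; and the last sum, with parameter $b=1$. A family has at most $W/b$ terms. Each term has the form $\pi\psi$, where $\pi$ cancels at a level on whose intervals $\psi$ is constant. Within a family, $\sum\|\psi\|_{L_2}^2\le\|\phi\|_{L_2}^2$.

After applying (4.7) in all $d-3$ variables we have $\lesssim1$ families. Fix one, and let $B$ be the product of its parameters. (If $d=3$, there is just the term $\phi$, and $B=1$.) The family has at most $W^{d-3}/B$ terms $\pi\psi$. For each term, the cancellation levels divide the cube into boxes $R'$, of full length in $x,y,z$. On each $R'$, $\psi$ is a function of $x$ alone with mean zero.

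Put $\kappa=LWB$. Rescale each $R'$ to the unit cube and apply Lemma 3 there, independently, with parameter $\kappa|R'|$. Apply $\pi$ to the resulting rules, and let $\nu$ be the sum over all boxes, terms and families.

By (4.3), the number of shapes in layer $l$ of the rescaled box which enter the error is at most $CW^2B(1+l/W)^{d-1}$. Also $\kappa|R'|\le2^{CW}$. Summing (4.4) over these shapes and scaling back, we find that the mean square error from $R'$ is
$$\lesssim W^2B\,\kappa^{-2s}\big(\|\psi\|_{L_2(R')}^2+n^{-2d}|R'|\big).$$
This holds also when $\kappa|R'|<1$, because $2s\ge1$.

Since $(WB)^{2/\Lambda}\le C$, we have $W^2B\kappa^{-2s}\le CL^{-2s}$. Given the offsets, the errors are independent and centered, so their mean squares add. This proves (4.6). The intensity is $\lesssim\kappa W^{d-3}/B=LW^{d-2}$. The assertions on balance, length and weights follow from Lemma 3 and the properties of the operators $\pi$. ∎

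## 5. Sharing points among local rules.

Exchanging the second coordinates of two points $(x,y)$ and $(\bar x,\bar y)$ changes their counting measure by
$$-(\delta_x-\delta_{\bar x})\otimes(\delta_y-\delta_{\bar y}).$$
After any number of exchanges in a set of $L$ points, the total change still has at most $2L$ atoms. We use this observation to merge the rules of many shapes.

A *line of period $J$* is a family of dyadic boxes whose shapes $c$ have a common value of $c_x+c_y$, a common value of $c_i$ for each $i\ne x,y$, and a common residue of $c_x$ modulo $J$. We write $\zeta$ for the variables other than $x$ and $y$.

**Lemma 5.** *Given $C_0$ there is an integer $C_1$ such that the following holds whenever $W\ge\Lambda$ and $\kappa\ge M$. Consider a line of period $J=C_1W$ whose boxes satisfy $1\le M|R|\le2^W$. Let each box carry a rule $\nu_R$, and assume:*

*(a) $\nu_R$ is balanced in every variable and has intensity at most $\kappa$;*

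*(b) $\nu_R$ has at most $2^{C_0W}$ points, with weights $\pm2^j/M$ for integers $|j|\le C_0\Lambda$;*

*(c) $\nu_R$ and $\nu_{R'}$ are independent for all but $2^{C_0W}$ of the boxes $R'$ having the same shape and the same $\zeta$-sides as $R$.*

*Then there is a rule $\nu^*$, whose expected number of points is at most $C\Lambda\kappa$, such that always*
$$\Big\|\nu^*-\sum_R\nu_R\Big\|_*\le n^{-d}M^{-s}.$$

*Proof:* We first rewrite the rules. For a point $\zeta$ put $\eta_\zeta=\otimes_i(\delta_{\zeta_i}-\delta_{\zeta_i^0})$, where $\zeta_i^0$ is the left endpoint of the interval of level $c_i$ containing $\zeta_i$. For each $R$ choose $(x_R,y_R)$ uniformly in $R_x\times R_y$, independently of everything else. Since $\nu_R$ is balanced, it is the sum, over its points $(x,y,\zeta)$ with weights $\omega$, of the terms
$$\omega\,(\delta_x-\delta_{x_R})\otimes(\delta_y-\delta_{y_R})\otimes\eta_\zeta.\tag{5.1}$$
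We call $(x,y,\zeta)$ and $(x_R,y_R,\zeta)$ the two *requests* of the term. The requests from any one shape have intensity at most $2\kappa$.

The terms may be perturbed slightly. Suppose that in (5.1) each of $x,x_R,y,y_R,\zeta_i$ is moved within its dyadic interval $r$ levels finer than the corresponding side of $R$. In one variable $\|\delta_t-\delta_{\bar t}\|_*\le C|I|^{s-1/2}$ for $t,\bar t\in I$. The term therefore changes by at most $C|\omega||R|^{s-1/2}2^{-r/4}$.

The perturbed term is still balanced and carried by $R$, so the changes in different boxes of one shape are orthogonal. There are at most $n+1$ shapes, with at most $M$ boxes each. The total change is at most
$$C(n+1)M^{1/2}\cdot2^{2C_0W}M^{-1}\cdot(2^W/M)^{s-1/2}\,2^{-r/4}.$$
This is at most $n^{-d}M^{-s}$ if $r$ is a sufficiently large constant multiple of $W$. Fix such an $r$. Put $B=2^{2C_0W+1}$, and choose $C_1$ so that $2^{J-dr}\ge nB$.

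Next we construct one set of points that meets nearly all requests. Let $l=c_x+c_y$, and let $k_0<\dots<k_H$ be all the integers in $[0,l]$ in the residue class of the line. *Stage $t$* consists of the boxes with $c_x=k_t$. The rules of stages $0$ and $H$ are left unchanged, at an expected cost of $2\kappa$ points. We may thus assume $H\ge2$.

For $0\le t<H$, a *junction of order $t$* is a dyadic box with level $k_t+r$ in $x$, level $l-k_{t+1}+r$ in $y$, and level $c_i+r$ in each other variable. All junctions have the same volume $V=|R|2^{J-dr}$, and $\kappa V\ge nB$.

A request of stage $t$, $0<t<H$, lies in one junction of order $t-1$ and one of order $t$. We regard it as an edge joining them. Their intersection is precisely the box containing the request that is $r$ levels finer than $R$ in each variable.

Let $Y$ be the number of edges of one stage at one junction. Then $EY\le2\kappa V$. By (b) and (c), $\operatorname{Var}Y\le B\,EY$. With $D=\lceil4\kappa V\rceil$ it follows that
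$$E(Y-D)_+\le\frac{\operatorname{Var}Y}{D-EY}\le B.$$
There are at most $2n/V$ such counts. Hence, by setting aside terms whose expected number is at most $2nB/V\le2\kappa$, we can make every count at most $D$. These terms are also left unchanged, at a cost of $2^d$ points each.

The junctions of orders $t-1$ and $t$ fall into groups, according to the box containing them which has level $k_{t-1}+r$ in $x$, level $l-k_{t+1}+r$ in $y$, and the same $\zeta$-sides. A group has $2^J$ junctions of each order, and any two of different orders intersect. Every edge lies within a group. Within a group, the total shortfall of degrees below $D$ is the same on both sides. So we can add edges between intersecting junctions until every degree at every stage equals $D$.

The edges now split into $D/V\le5\kappa$ paths, each with one edge at every stage $0<t<H$. Along a path the $x$-sides decrease, the $y$-sides increase, and the $\zeta$-sides stay fixed. The junctions of a path therefore have a common point. Choose one whose $\zeta$ is the lower corner of the $\zeta$-sides, and let $X$ be the list of these points.

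At each stage, distinct requests have now been assigned distinct members of $X$. Each assigned point is within the permitted perturbation of its request. The two points assigned to one term have the same $\zeta$.

Finally we make the exchanges. Fix a weight $\omega$ and start from $X$. For $t=1,\dots,H-1$ in turn, and for each remaining term of stage $t$ with weight $\omega$, exchange the $y$-coordinates of its two points.

An exchange at stage $t$ moves $y$ within an interval of level $l-k_t$. The requests of later stages prescribe $y$ only to levels at most $l-k_t-J+r\le l-k_t$, so they remain satisfied. Let $X_\omega$ be the final list. Form $\omega$ times the difference of the counting measures of $X$ and $X_\omega$, and replace each factor $\delta_\zeta$ by $\eta_\zeta$. The result is exactly the sum of the perturbed terms (5.1) of weight $\omega$, and it has at most $C\kappa$ atoms.

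There are $O(\Lambda)$ weights. Adding the results, together with the parts left unchanged, gives $\nu^*$. ∎

## 6. Good designs in three or more dimensions.

**Proposition.** *Let $d\ge3$ and $\|\rho\|_{L_2}\le1$. For large $n$ there is a signed measure $\nu$ with $\lesssim Mn^{d-2}$ atoms such that $\|\rho-\nu\|_*\lesssim M^{-s}$.*

*Proof:* **Step 1. Reductions.** By [1, Theorem 1], every probability measure on the cube is approximated by the empirical measure of some $M$ points to within $\eta=Cn^{d-1/2}/M$ on all boxes. For each shape $v$ the difference $\xi$ satisfies $\sum_Q\xi(Q)^2\le\min(2^{|v|}\eta^2,2\eta)$. Hence $\|\xi\|_*^2\lesssim n^{3d}M^{-2s}$.

The part of $\rho$ where $|\rho|>n^{2d}$ has $L_1$ norm at most $n^{-2d}$. Its positive and negative parts can be approximated in this way, so we may assume $|\rho|\le n^{2d}$.

We may also assume that $\rho$ has mean zero in each variable. To arrange this, place copies of $\rho$ with alternating signs in the $2^d$ subcubes of side $1/2$. An approximation to the new function restricts to an approximation on the first subcube.

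By (4.1), the terms $D_u\rho$ with $|u|>n$ may be dropped. We sort the remaining $u\in\mathbb N_0^d$ into $O(\Lambda)$ classes. The *shallow class* is given by $n-|u|<4d\Lambda$. For each power of two $k\ge1$, *class $k$* is given by
$$4d\Lambda k\le n-|u|<8d\Lambda k.$$

**Step 2. Decomposition into pieces.** Each piece will have a *scale* $w$ and a *corner* $a\in\mathbb N_0^d$. Its width $W$ will be the least power of two not less than $9d\Lambda w$. Once $y$ and $z$ are specified, $x$ is the first remaining variable.

In the shallow class, the restriction of $D_u\rho$ to a box of shape $u$ is already a piece. Take any fixed $y$ and $z$, with $\Pi_y=U_{u_y}$, $\Pi_z=U_{u_z}$, and the identity elsewhere. Here we put $a=u$ and $w=k=1$.

Now fix class $k$, a variable $z$, and a power of two $w\le k$. A *group* $\gamma$ of scale $w$ consists of a corner $a$, with $w\mid a_i$ for $i\ne z$ and $k\mid a_z$, and a box $S$ of shape $a$. Put $\rho_\gamma=1_S\sum D_u\rho$, where the sum is over those $u$ in class $k$ with
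$$0\le u_i-a_i<w\quad(i\ne z),\qquad0\le u_z-a_z<k.$$
We retain only groups for which some such $u$ exists. Then
$$4d\Lambda k\le n-|a|\le9d\Lambda k.\tag{6.1}$$

For fixed $z$ and $w$, the functions $\rho_\gamma$ are orthogonal and add up to the part of $\rho$ in class $k$. Each has mean zero in every variable and is bounded by $n^{4d}$. It is constant on intervals of level $a_i+w$ in $t_i$ for $i\ne z$, and of level $a_z+k$ in $z$. A group of scale $w<k$ has a parent $\hat\gamma$ of scale $2w$, and $\rho_{\hat\gamma}$ is the sum over its children. The groups of scale $k$ are the same for all $z$.

Give every group independent uniform offsets, one for each variable. Write $G^i_\gamma$ for $G_{a_i+w}$ acting on $t_i$ with the offset of $\gamma$.

For a group of scale $k$, expand the identity operator $I$ as a product to obtain
$$\rho_\gamma=\sum_{|F|\ge2}\prod_{i\in F}(I-G_\gamma^i)\prod_{i\notin F}G_\gamma^i\,\rho_\gamma\ +\ \sum_z\prod_{i\ne z}G_\gamma^i\,\rho_\gamma\ -\ (d-1)\prod_iG_\gamma^i\,\rho_\gamma.\tag{6.2}$$
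Here $F$ runs over sets of variables.

In the first sum choose $y,z\in F$, and cut $S$ into boxes of levels $a_y+k$ and $a_z+k$ in those two variables. By (6.1), this gives pieces of scale $k$.

The last term of (6.2) is atomic. Summed over all groups with corner $a$, it has at most $2^{|a|+dk}\le Mn^{-d}$ atoms. We keep it exactly.

For the middle sum fix $z$, and put
$$\Sigma_w=\sum_{\gamma\text{ of scale }w}\ \prod_{i\ne z}G_\gamma^i\,\rho_\gamma.$$
We must treat $\Sigma_k=\Sigma_1+\sum_{w<k}(\Sigma_{2w}-\Sigma_w)$. The differences are
$$\Sigma_{2w}-\Sigma_w=\sum_{\gamma\text{ of scale }w}\ \sum_{F\ne\emptyset,\ z\notin F}\ \prod_{i\in F}(G_{\hat\gamma}^i-G_\gamma^i)\prod_{i\notin F,\ i\ne z}G_\gamma^i\,\rho_\gamma.\tag{6.3}$$

In a term of (6.3) choose $y\in F$. The operator $G_{\hat\gamma}^y$ has level $a_y+w$ or $a_y+2w$, so $G_{\hat\gamma}^y-G_\gamma^y$ cancels at level $c_y=a_y+w$.

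In a term of $\Sigma_1$ choose any fixed $y\ne z$, and write $\rho_\gamma=U_{a_y}\tilde\rho_\gamma$ in that variable. The resulting operator $G_{a_y+1}U_{a_y}$ cancels at level $c_y=a_y$.

In both cases put $c_i=a_i$ for $i\ne y,z$, and
$$c_z=n-\sum_{i\ne z}a_i-3d\Lambda w.$$
By (6.1), $c_z\ge a_z+k$. In the variable $z$ split the identity as $(I-G_{c_z})+G_{c_z}$, using the offset of $\gamma$.

The first part, cut into boxes of shape $c$, consists of pieces of scale $w$, since $0\le n-|c|\le3d\Lambda w$. The second part is atomic. For each $F$ and each corner it has at most $2^dM2^{2(d-1)w-3d\Lambda w}\le2^dMn^{-d}$ atoms, and we keep it exactly.

We have now written the function of Step 1 as a measure with $\lesssim M$ atoms plus a sum of pieces $\Pi\phi$. The *type* of a piece records its class, its scale, the variables $y,z$, the set $F$, and the case above from which it arose. There are $\lesssim1$ types. The functions $\phi$ are not random. Within one type,
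$$\sum\|\phi\|_{L_2}^2\le1,\qquad\sum|R|\le(n+1)^d.\tag{6.4}$$

**Step 3. Local approximation.** For each piece take the rule $\nu_\phi$ of Lemma 4, independently of the other rules and of the group offsets. Replace $\Pi\phi$ by $\Pi\nu_\phi$. Given the offsets, the errors are independent and centered. By (4.6) and (6.4), the total mean square error is $\lesssim M^{-2s}$.

**Step 4. Sharing.** Within one type, collect the pieces which have the same $a_x+a_y$, the same $a_i$ for each $i\ne x,y$, and the same residue of $a_x$ modulo $J=C_1W$. Their boxes form a line, with at most one piece in each box.

By Lemma 4 and the uniformity of the offsets, the rules $\Pi\nu_\phi$ satisfy (a) and (b) of Lemma 5 with $M\le\kappa\lesssim MW^{d-2}$.

To check (c), note that a rule depends only on its own randomization and on the offsets of $\gamma$ and possibly $\hat\gamma$. The boxes of these groups exceed $R$ by a factor of at most $2^w$ in $x$ and $2^{2w}$ in $y$. So at most $2^{3w}$ of the boxes in (c) are exceptional.

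It remains to count the lines of one type. The sum $a_x+a_y$ and the $d-3$ entries $a_i$, $i\ne x,y,z$, are multiples of $w$ in $[0,n]$. This gives at most $C(n/w)^{d-2}$ choices. There are then $O(\Lambda)$ choices of $a_z$, by (6.1) or by the definition of the shallow class. There are $J/w=O(\Lambda)$ residues.

Apply Lemma 5 to every line of every type. The added error is $\lesssim M^{-s}$. The expected number of points for each type is
$$\lesssim(n/w)^{d-2}\,MW^{d-2}\lesssim Mn^{d-2}.$$
By Markov's inequality, some outcome satisfies both the bound on the error and the bound on the number of points. ∎

*Proof of the upper bound in Theorem 1:* We first show that for $f\in H_m$
$$\Big|\int f\,d\xi\Big|\lesssim\|\xi\|_*\,\|f\|_{L_2}^{1-s/m}\|f\|_K^{s/m}.\tag{6.5}$$
Extend $f$ to a function of period two in each variable, by a tensor product operator bounded in both $L_2$ and $H_m$. Let $\hat f$ denote the Fourier coefficients of the extension. In one variable, comparison with the modulus of continuity gives
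$$\|D_jf\|_{L_2}^2\le C\sum_k\min(1,|k|2^{-j})^2|\hat f(k)|^2,\qquad j\ge0.$$
Multiply by $2^{2sj}$, sum, and take tensor products. Since $1-s=1/\Lambda$,
$$\sum_u2^{2s|u|}\|D_uf\|_{L_2}^2\le(C\Lambda)^d\sum_k\prod_i(1+|k_i|)^{2s}|\hat f(k)|^2.$$
By Hölder's inequality the last sum is at most $C\|f\|_{L_2}^{2-2s/m}\|f\|_K^{2s/m}$. The dyadic averages of $f$ converge uniformly, so $\int f\,d\xi=\sum_u\langle D_uf,D_u\xi\rangle$. The Cauchy–Schwarz inequality and (4.1) now give (6.5).

Take $\xi=\rho-\nu$ from the Proposition. Since $m/s\le2m$, (6.5) and Young's inequality give
$$\Big|\int f\,d\xi\Big|\le2^{-m-1}\|f\|_{L_2}+C\Lambda^CM^{-m}\|f\|_K.$$
By the Hahn–Banach theorem, $\xi$ is the sum of a density with $L_2$ norm at most $2^{-m-1}$ and a functional on $H_m$ with norm $\lesssim M^{-m}$.

Let $\sigma(N)=\sup\{e_N(\rho):\|\rho\|_{L_2}\le1\}$. For large $N$, choose $n$ as large as possible so that the bound on the number of atoms in the Proposition is at most $N$. Then (1.1) yields
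$$\sigma(2N)\le2^{-m-1}\sigma(N)+C\Big(\frac{(\log N)^{d-2}}N\Big)^m(\log\log N)^C.$$
Iterating as in Section 3 and squaring completes the proof. ∎

## 7. The remaining factor – a conjecture.

The lower bound of Theorem 1 also limits the rates for individual functions. Suppose $b_N>0$ and $e_N(\rho)=O(b_N)$ for every $\rho\in L_2$. By Baire's theorem, one of the closed sets $\{\rho:\sup_Ne_N(\rho)/b_N\le j\}$ contains a ball. Then (1.1) gives $\sigma(2N)=O(b_N)$. Thus the power of $\log N$ cannot be lowered even if the constant may depend on $g$.

We have not determined the exact order when $d\ge3$, since our two bounds differ by a power of $\log\log N$. This loss comes from steps such as treating $O(\Lambda)$ scales and sizes of weights separately. We conjecture that the lower bound is the true order.

Our rules have coefficients of both signs, as minimal norm interpolation permits. We do not know whether the same rates can be reached with positive coefficients when $\rho\ge0$.
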